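# Spreadable choice functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the representation theorem for countably exchangeable choice functions to spreadable ones, which only treat all subsequences of a sequence alike. Such choice functions are represented on non-commutative polynomials. We determine the ordering that governs their coherence, in terms of finitely many families of change-point models. It follows that Ryll-Nardzewski's equivalence of spreadability and exchangeability holds for coherent choice functions exactly when there are at most two outcomes, and that the consistency of finite desirability assessments with spreadability is decidable.

**Keywords:** Spreadability; exchangeability; choice functions; sets of desirable gambles; representation; change points.

## 1. Introduction

This paper asks how much symmetry is needed for a de Finetti-like representation of a choice function. Its starting point is the Countable Representation Theorem of Van Camp and de Cooman (2017), for variables with values in a finite set. They show that an exchangeable choice function corresponds to a unique choice function on the polynomials on a simplex, and that the former is coherent precisely when the latter is coherent for the Bernstein ordering. Earlier versions concern lower previsions (de Cooman et al., 2009), sets of desirable gambles (de Cooman and Quaeghebeur, 2012) and partial exchangeability (De Bock et al., 2016). All of these assume invariance under permutations.

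Choice functions describe a subject who may be unable to single out a best option (Seidenfeld et al., 2010). The coherence axioms we use include no Archimedean condition, so they allow strict preferences between gambles that differ only on events of probability zero. De Bock and de Cooman (2019) have since proposed stronger axioms, but we need only the weaker ones.

A sequence is *spreadable* when every subsequence is judged to be like the sequence itself. For probability measures on infinite sequences, this implies exchangeability (Ryll-Nardzewski, 1957). The implication fails for finite sequences (Kallenberg, 2000) and in non-commutative probability (Köstler, 2010). We will see that it also fails for coherent choice functions on ordinary infinite sequences, so that a more general representation is needed.

Finding the representing space is easy, and the work lies in finding its ordering. For commuting variables, the corresponding problem is that of Pólya's theorem with zeros, solved by Handelman (1986) and, with bounds, by Castle et al. (2011). We borrow from that theory the strategy of testing positivity with the positive functionals on a suitable ideal. De les Coves et al. (2024) prove a Pólya theorem for free variables, where coefficients are unique and can be read off with matrices. Our variables do not commute but do sum to one, so a polynomial has many expansions. We know of no earlier description of positivity in this setting.

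Sec. 2 collects what we need about coherence and indifference, and Sec. 3 introduces spreadability. Sec. 4 determines the ordering (Theorem 9) and gives the representation (Theorem 11), which contains that of Van Camp and de Cooman as a special case. Sec. 5 identifies the behaviour that the weaker assumption permits and derives a decision procedure. The proofs are in the Appendix.

## 2. Coherent choice and indifference

Let $\mathcal V$ be a real linear space with a vector ordering $\preceq$, and write $\mathcal V_{\succ0}$ for its non-zero elements $u\succeq0$. A *choice function* $C$ assigns a subset $C(O)\subseteq O$ to each non-empty finite $O\subseteq\mathcal V$. It is *coherent* if it satisfies the following conditions, which are equivalent to the axioms of Van Camp and de Cooman (2017):

- **C1.** $C(O)\neq\emptyset$.
- **C2.** If $u\prec v$ then $C(\{u,v\})=\{v\}$.
- **C3.** If $\emptyset\ne O'\subseteq O$ then $C(O)\cap O'\subseteq C(O')$, with equality when $C(O)\subseteq O'$.
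- **C4.** $C(\gamma O+u)=\gamma C(O)+u$ for all $\gamma>0$ and $u\in\mathcal V$.

A *set of desirable options* $D\subseteq\mathcal V$ is coherent if it excludes $0$, includes $\mathcal V_{\succ0}$ and is closed under positive linear combinations. In that case
$$C_D(O):=\{u\in O: v-u\notin D\text{ for all }v\in O\}$$
is a coherent choice function.

Indifference is expressed by a linear subspace $I$, which is called coherent when it does not meet $\mathcal V_{\succ0}$. Let $Q\colon\mathcal V\to\mathcal V'$ be a linear surjection with kernel $I$. A choice function $C$ is *compatible* with $I$ if there is a choice function $C'$ on $\mathcal V'$ with
$$C(O)=\{u\in O:Qu\in C'(QO)\}\quad\text{for all }O.$$
A set $D$ is compatible with $I$ if $D+I\subseteq D$, or equivalently, if $D=Q^{-1}(D')$ for some $D'\subseteq\mathcal V'$. We use the following result of Van Camp et al. (2018), recalled in Van Camp and de Cooman (2017, Sec. 2).

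**Proposition 1.** *If they exist, $C'$ and $D'$ are unique, and given by $C'(QO)=Q(C(O))$ and $D'=Q(D)$. If $\mathcal V'$ is ordered so that $Q(\mathcal V_{\succ0})=\mathcal V'_{\succ0}$, then $C$ is coherent if and only if $C'$ is, and $D$ is coherent if and only if $D'$ is.*

## 3. Spreadability

The variables $X_1,X_2,\dots$ take values in a non-empty finite set $\mathcal X$. Our options are the *gambles of finite structure*, $\bar{\mathcal L}:=\bigcup_n\mathcal L(\mathcal X^n)$, where $\mathcal L(\mathcal X^n)$ consists of the real functions of the first $n$ variables. They are ordered pointwise.

### 3.1 Indifferent gambles

For $f\in\mathcal L(\mathcal X^n)$ and indices $t_1<\dots<t_n$, let $f_t(x):=f(x_{t_1},\dots,x_{t_n})$. Let $I_{\mathcal S}$ be the linear span of all differences $f-f_t$.

**Definition 2.** A choice function on $\bar{\mathcal L}$, or a set of desirable gambles, is *spreadable* if it is compatible with $I_{\mathcal S}$.

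If we allow distinct indices $t_1,\dots,t_n$ in any order, we obtain a space $I_{\mathcal P}\supseteq I_{\mathcal S}$. Compatibility with $I_{\mathcal P}$ is *exchangeability*.

### 3.2 Words and polynomials

We call the elements of $\mathcal X$ *letters*. For $S\subseteq\mathcal X$, let $S^*$ be the set of finite words over $S$, including the empty word $\varepsilon$. We write $u\sqsubseteq v$, and call $u$ a *subword* of $v$, if $u$ arises from $v$ by deleting letters.

Let $\mathcal F$ be the algebra of real polynomials in the non-commuting variables $x\in\mathcal X$, subject to $\sum_xx=1$. As a linear space, it is the span of the words modulo the relations
$$uv=\sum_{x\in\mathcal X}uxv\qquad(u,v\in\mathcal X^*).\tag{1}$$
Let $\mathcal F_+$ be the set of non-negative linear combinations of words, and define
$$\mathrm Wf:=\sum_{w\in\mathcal X^n}f(w)\,w\qquad\text{for }f\in\mathcal L(\mathcal X^n).$$

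Let $\Sigma$ be the simplex of mass functions on $\mathcal X$, and $\mathcal V(\Sigma)$ the space of polynomial functions on it. Write $\theta(w):=\prod_j\theta_{w_j}$. Sending each word $w$ to the function $\theta\mapsto\theta(w)$ defines a linear map $\alpha$, and we obtain
$$\bar{\mathcal L}\xrightarrow{\ \mathrm W\ }\mathcal F\xrightarrow{\ \alpha\ }\mathcal V(\Sigma).$$
The composition $\mathrm M:=\alpha\circ\mathrm W$ is the multinomial expectation used by Van Camp and de Cooman. The cone $\alpha(\mathcal F_+)$ defines their Bernstein ordering $\preceq_B$.

**Proposition 3.** *The maps $\mathrm W$ and $\mathrm M$ are well-defined linear surjections, with kernels $I_{\mathcal S}$ and $I_{\mathcal P}$. The cone $\mathcal F_+$ is proper and $\mathrm W(\bar{\mathcal L}_{>0})=\mathcal F_+\setminus\{0\}$, so $I_{\mathcal S}$ is coherent. Moreover, $I_{\mathcal S}=I_{\mathcal P}$ if and only if $|\mathcal X|\le2$.*

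## 4. Representation in terms of change points

The definition of $\mathcal F_+$ asks whether *some* expansion of a polynomial, in words of unrestricted length, has non-negative coefficients. We now replace this by conditions on the expectations of the polynomial.

### 4.1 Change-point models

**Definition 4.** A *scheme* is a list $\sigma=(S_0,c_1,S_1,\dots,c_r,S_r)$ with $r\ge0$. Its *blocks* $S_i$ are non-empty subsets of $\mathcal X$. Each $c_i$ is either a letter, called a *marker*, or $\varepsilon$. When $c_i=\varepsilon$ we require that $S_{i-1}\cap S_i\neq\emptyset$. A *pattern* is a scheme in which every $c_i$ is a marker.

A *parse* of a word in $\sigma$ gives each position of the word a *host*: a block that contains its letter, or a marker equal to it. Hosts must respect the left-to-right order, and a marker hosts at most one position.

Let $L(\sigma)$ be the set of words that have a parse. For a marker $c_i$, let $L_i(\sigma)$ be the set of words with a parse that leaves $c_i$ unused. Let $\partial\sigma$ be the union of the $L_i(\sigma)$ over all markers. All these sets are closed under taking subwords. Languages of this form are familiar from the theory of the subword order (Abdulla et al., 2004).

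A *change-point model* is a list $\tau=(\theta^0,a_1,\theta^1,\dots,a_r,\theta^r)$ with $\theta^i\in\Sigma$ and $a_i\in\mathcal X$. Its pattern is obtained by replacing each $\theta^i$ by its support, and $L(\tau)$, $L_i(\tau)$ and $\partial\tau$ refer to that pattern. The model describes independent sampling in which the parameter changes at the markers. Accordingly, we let
$$P_\tau(w):=\sum_{w=u_0a_1u_1\cdots a_ru_r}\ \prod_{i=0}^r\theta^i(u_i),$$
where the sum runs over all factorisations of the displayed form.

The function $P_\tau$ need not respect (1), but a correction of it does. For $x\in\mathcal X$, let $R_\tau(x)$ be the matrix indexed by $0,\dots,r$ with
$$R_\tau(x)_{ii}=\theta^i_x,\qquad R_\tau(x)_{i-1,i}=\mathbb I\{x=a_i\}-\theta^i_x,$$
and zeros elsewhere. These matrices sum to the identity, so $R_\tau$ extends to an algebra homomorphism on $\mathcal F$. We define
$$E_\tau(p):=R_\tau(p)_{0r}.$$
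This is linear in $p$ and polynomial in $\theta^0,\dots,\theta^r$. For $r=0$ we recover $E_\tau(\mathrm Wf)=(\mathrm Mf)(\theta^0)$.

We say that $p\in\mathcal F$ *vanishes on* a set of words $L$ if it is a linear combination of words outside $L$.

**Proposition 5.** *If $w\notin\partial\tau$ then $E_\tau(w)=P_\tau(w)$. This number is positive if $w\in L(\tau)$, and zero otherwise. In particular, $E_\tau(p)=0$ whenever $p$ vanishes on $L(\tau)$.*

Change-point models account for all non-negative solutions of (1), including those defined only on the words that contain certain subwords.

**Proposition 6.** *Let $J\subseteq\mathcal X^*$ be upward closed for $\sqsubseteq$. Let $\varphi\colon J\to[0,\infty)$ satisfy $\varphi(uv)=\sum_x\varphi(uxv)$ whenever $uv\in J$. Then there is a measure $\nu$ on the change-point models $\tau$ with $\partial\tau\cap J=\emptyset\neq L(\tau)\cap J$ such that*
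$$\varphi(w)=\int P_\tau(w)\,\mathrm d\nu(\tau)\quad\text{for all }w\in J.$$

Such functions are analogues of the semifinite harmonic functions of Vershik, Kerov and Wassermann; see Safonkin (2021). The first step of our proof is the multiplicativity argument from that theory.

### 4.2 Critical patterns

One might expect $E_\tau(p)$ to matter as soon as $p$ vanishes on $\partial\tau$. Example 10 shows that this is wrong. When a marker is removed, the blocks on its two sides have to be connected by overlapping blocks.

To *bridge* a marker $c_i$, choose distinct letters $o_0,\dots,o_l$ with $l\ge0$, $o_0\in S_{i-1}$ and $o_l\in S_i$, and replace $c_i$ by
$$\varepsilon,\{o_0,o_1\},\varepsilon,\{o_1,o_2\},\dots,\{o_{l-1},o_l\},\varepsilon.$$
For $l=0$ this means just $\varepsilon$. The result is a scheme with one marker fewer, whose language includes $L_i(\sigma)$. Every marker has a finite, positive number of bridges.

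**Definition 7.** Fix $p\in\mathcal F$. By recursion on the number of markers, call a scheme $\sigma$

- *exposed* if each of its markers has a bridge that turns $\sigma$ into a null scheme;
- *null* if it is exposed and $p$ vanishes on $L(\sigma)$.

A pattern is *critical* for $p$ if it is exposed but not null.

Schemes without markers are always exposed. Although vanishing is defined through arbitrary expansions, a single expansion settles it for all schemes at once.

**Proposition 8.** *For every $n$ one can compute a number $N$ and a linear map $\Lambda_n\colon\mathcal L(\mathcal X^n)\to\mathcal L(\mathcal X^N)$, with an integer matrix, such that $F:=\Lambda_nf$ and $p:=\mathrm Wf$ always satisfy the following.*

1. *$\mathrm WF=p$.*
2. *For every scheme $\sigma$, $p$ vanishes on $L(\sigma)$ if and only if $F$ is zero on $L(\sigma)\cap\mathcal X^N$.*
3. *There are finitely many critical patterns for $p$, and they can be computed from the support of $F$.*

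We define the *change-point ordering* on $\mathcal F$ by
$$p\preceq_{\rm cp}q\iff E_\tau(q-p)>0\text{ for every }\tau\text{ whose pattern is critical for }q-p.$$

**Theorem 9 (Positivity).** *For every $p\in\mathcal F$, we have $p\in\mathcal F_+$ if and only if $0\preceq_{\rm cp}p$. In particular, $\preceq_{\rm cp}$ is a vector ordering.*

**Example 10.** Let $\mathcal X=\{a,b,c\}$. Eq. (1) gives $ab+ac=a-aa=ba+ca$. Consider
$$p_\gamma:=ab+ac+\gamma(ac-ca).$$
Its commutative image is $\theta_a(1-\theta_a)$, so under exchangeability it is desirable for every real $\gamma$. Since $p_\gamma$ vanishes on $\{b,c\}^*$, the patterns $(\{c\},a,\{b\})$ and $(\{b\},a,\{c\})$ are exposed. Their models give $E_\tau(p_\gamma)=1-\gamma$ and $1+\gamma$. Hence $p_\gamma\notin\mathcal F_+$ if $|\gamma|>1$. As $p_1=ba+ac$ and $p_{-1}=ab+ca$, spreadability forces its desirability exactly when $|\gamma|\le1$.

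To see why bridges are needed, take $p=ab=ba+ca-ac$ and the model $\tau$ with pattern $(\{a\},c,\{b\})$. Then $p\in\mathcal F_+$ and $p$ vanishes on $\partial\tau$, yet $E_\tau(p)=-1$. This pattern is not exposed for $p$.

### 4.3 A representation theorem for spreadable sequences

Let $\mathrm{inv}_nf$ be the average of $f\in\mathcal L(\mathcal X^n)$ over all permutations of its $n$ arguments.

**Theorem 11 (Countable Representation).** *Let $C$ be a choice function on $\bar{\mathcal L}$.*

1. *$C$ is spreadable if and only if there is a choice function $\tilde C$ on $\mathcal F$ such that*
$$C(O)=\{f\in O:\mathrm Wf\in\tilde C(\mathrm WO)\}\quad\text{for all }O.$$
*This $\tilde C$ is unique, and $\tilde C(\mathrm WO)=\mathrm W(C(O))$.*
2. *A spreadable $C$ is coherent if and only if $\tilde C$ is coherent for $\preceq_{\rm cp}$.*
3. *$C$ is exchangeable if and only if it is spreadable and $\tilde C$ is compatible with $\ker\alpha$. The choice function that $\tilde C$ then induces on $\mathcal V(\Sigma)$ represents $C$ through $\mathrm M$, and is coherent for $\preceq_B$ if and only if $C$ is coherent. Moreover, for $f\in\mathcal L(\mathcal X^n)$,*
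$$0\preceq_B\mathrm Mf\iff0\preceq_{\rm cp}\mathrm W(\mathrm{inv}_nf).$$

*The same statements hold for sets of desirable gambles, with $D=\mathrm W^{-1}(\tilde D)$ and $\tilde D=\mathrm W(D)$.*

Part 3 recovers the representation of Van Camp and de Cooman. Given Theorem 9, the proof follows their quotient method.

## 5. Inference under spreadability

### 5.1 Comparison with exchangeability

Change-point models also describe beliefs that a subject can hold. Fix $\tau=(\theta^0,a_1,\dots,a_r,\theta^r)$ and times $t_1<\dots<t_r$. Consider the distribution under which $X_{t_i}=a_i$ for all $i$, while the other variables are independent, with mass function $\theta^i$ between $t_i$ and $t_{i+1}$. Here $t_0=0$ and $t_{r+1}=\infty$.

We say that $D$ *realises* $\tau$ if, for every choice of times, it contains each gamble that is zero outside $\{X_{t_1}=a_1,\dots,X_{t_r}=a_r\}$ and has positive expectation under this distribution. In other words, $\tau$ describes the subject's beliefs after observing the markers.

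**Theorem 12.** *Some coherent spreadable set of desirable gambles realises $\tau$ if and only if, for each $i\in\{1,\dots,r\}$,*
$$\theta^{i-1}=\theta^i\qquad\text{or}\qquad\theta^{i-1}_{a_i}=\theta^i_{a_i}=0.$$
*If a coherent exchangeable set realises $\tau$, then $\theta^0=\dots=\theta^r$.*

So spreadability allows the sampling distribution to change at an observation exactly when that observation is impossible under both the old and the new distribution. This can happen as soon as there are three outcomes.

**Corollary 13.** *All coherent spreadable choice functions on $\bar{\mathcal L}$ are exchangeable if and only if $|\mathcal X|\le2$. For any $\mathcal X$, however, a coherent spreadable $C$ satisfies $C(\{0,f\})=\{f\}$ whenever $\mathrm Mf>0$ everywhere on $\Sigma$.*

The last statement applies to $f=h+\eta$ with $h\in I_{\mathcal P}$ and a constant $\eta>0$. Ryll-Nardzewski's theorem therefore survives up to arbitrarily small side payments.

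### 5.2 Deciding consistency

**Corollary 14.** *Given $\mathcal X$ and $n$, one can compute a description of $\{f\in\mathcal L(\mathcal X^n):\mathrm Wf\in\mathcal F_+\}$ as a finite Boolean combination of polynomial inequalities with integer coefficients.*

*For rational-valued gambles $f_1,\dots,f_s,g$, it is decidable whether some coherent spreadable set of desirable gambles contains $f_1,\dots,f_s$, and whether every such set contains $g$. The same holds for exchangeable sets.*

## 6. Conclusion

Permutation invariance can be dropped from the representation theorem for countable sequences. Spreadability suffices, provided that the polynomials are allowed to be non-commutative and the Bernstein ordering is extended to the change-point ordering. From three outcomes onwards this covers strictly more coherent choice functions, and Theorem 12 says which changes of distribution they permit.

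We have not addressed infinite outcome sets, where our use of Higman's lemma breaks down. We also make no claim about the efficiency of the procedure in Corollary 14.

## Appendix A. Proofs

**Proof of Proposition 3.** By (1), adding a dummy argument to $f$, in any position, does not change $\mathrm Wf$. So $\mathrm W$ is well defined and zero on $I_{\mathcal S}$. It is surjective because $\mathrm W\mathbb I_w=w$, where $\mathbb I_w$ indicates that the sequence starts with $w$. Clearly $\mathrm M$ is surjective and zero on $I_{\mathcal P}$.

Fix $o\in\mathcal X$. Eliminating $o$ identifies $\mathcal F$ with the free algebra on $\mathcal X\setminus\{o\}$, so the words without $o$ form a basis of $\mathcal F$. The gambles $(\mathbb I_w)_t$ for such words $w$ span $\bar{\mathcal L}$. Every gamble is therefore congruent modulo $I_{\mathcal S}$ to a combination of these $\mathbb I_w$. Their images are linearly independent, so $\ker\mathrm W=I_{\mathcal S}$.

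Modulo $I_{\mathcal P}$ we may also sort the letters of $w$. The monomials in $\theta_x$, $x\ne o$, are linearly independent, so $\ker\mathrm M=I_{\mathcal P}$. These bases also show that $\alpha$ is injective exactly when $|\mathcal X\setminus\{o\}|\le1$.

Finally, $\mathrm W$ maps the non-negative gambles onto $\mathcal F_+$. Evaluation at the uniform mass function is positive on every word, so no non-trivial non-negative combination of words is zero, in $\mathcal F$ or in $\mathcal V(\Sigma)$. The remaining claims follow. ∎

**Proof of Proposition 5.** Multiplying out the matrices gives
$$E_\tau(w)=\sum_{w=u_0x_1u_1\cdots x_ru_r}\ \prod_{i=0}^r\theta^i(u_i)\prod_{i=1}^r\big(\mathbb I\{x_i=a_i\}-\theta^i_{x_i}\big),$$
where the $x_i$ are letters. Expand the last product. A non-zero term that uses a factor $-\theta^i_{x_i}$ gives a parse in which $x_i$ is hosted by the support of $\theta^i$ and the marker $a_i$ is unused. There is no such parse if $w\notin\partial\tau$. The other terms sum to $P_\tau(w)$, which is positive exactly when $w$ has a parse that uses all markers. ∎

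**Lemma 15.** *If $\pi$ is a pattern, every $w\in L(\pi)\setminus\partial\pi$ has exactly one parse.*

*Proof.* Each parse uses all markers, so it is determined by the positions they host. Suppose that marker $i$ hosts position $t$ in one parse and $t'>t$ in another. Follow the second parse up to and including position $t$, and the first parse after it. The result is a parse that leaves marker $i$ unused, a contradiction. ∎

**Proof of Proposition 6.** We regard the change-point models as a countable disjoint union of powers of $\Sigma$. All sets and maps below are Borel.

*Step 1: a mixing measure for each word.* Let $v=v_1\cdots v_m\in J$. We claim that there is a unique finite measure $\mu_v$ on $\Sigma^{m+1}$ such that, for all words $u_0,\dots,u_m$,
$$\varphi(u_0v_1u_1\cdots v_mu_m)=\int\prod_{i=0}^m\theta^i(u_i)\,\mathrm d\mu_v.\tag{2}$$

Let $K$ be the set of non-negative functions $\psi$ on $(\mathcal X^*)^{m+1}$ that respect (1) in each argument and have $\psi(\varepsilon,\dots,\varepsilon)=1$. They take values in $[0,1]$, so $K$ is convex and compact for pointwise convergence. Let $\psi$ be an extreme point and fix $i$. The functions $\psi_x:=\psi(\dots,xu_i,\dots)$ are non-negative, respect (1) in each argument, and sum to $\psi$. Hence $\psi_x=\theta^i_x\psi$ for some $\theta^i\in\Sigma$. It follows that $\psi=\prod_i\theta^i(u_i)$.

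The mixtures of these products form a compact convex set, which equals $K$ by the Krein–Milman theorem. This gives (2) if $\varphi(v)>0$. If $\varphi(v)=0$, the left-hand side is zero and we take $\mu_v=0$. Uniqueness follows from the Stone–Weierstrass theorem.

Inserting words into the gaps of $v'=u_0v_1\cdots v_mu_m$ amounts to inserting longer words into the gaps of $v$. By uniqueness, therefore:

> (∗) $\mu_{v'}$ is the image of $\prod_i\theta^i(u_i)\,\mathrm d\mu_v$ under the map that replaces each $\theta^i$ by $|u_i|+1$ copies of itself.

*Step 2: locating the markers.* Given $\boldsymbol\theta=(\theta^0,\dots,\theta^m)$, call position $j$ of $v$ *ordinary* if $\theta^{j-1}=\theta^j$ and $\theta^j_{v_j}>0$. In the list $(\theta^0,v_1,\dots,v_m,\theta^m)$, delete each ordinary letter and merge the equal parameters next to it. This yields a change-point model $\tau(v,\boldsymbol\theta)$, together with a parse of $v$ in its pattern.

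By (∗), if deleting a position from a word $v'$ leaves a word in $J$, then that position is ordinary $\mu_{v'}$-almost everywhere. We deduce that $\partial\tau(v,\boldsymbol\theta)\cap J=\emptyset$ for $\mu_v$-almost all $\boldsymbol\theta$.

Indeed, suppose that some $w\in J$ has a parse that avoids the marker coming from position $j$. Insert the letters of $w$ hosted by each block into a gap of $v$ belonging to that block. We obtain $v'=u_0v_1\cdots v_mu_m$ with $\prod_i\theta^i(u_i)>0$, such that $v'$ without $v_j$ still has $w$ as a subword, and so lies in $J$. For each fixed $(j,u_0,\dots,u_m)$ such that $v'$ without $v_j$ lies in $J$, the preceding observation and (∗) give
$$\int_{\{j\text{ is not ordinary}\}}\prod_i\theta^i(u_i)\,\mathrm d\mu_v=0.$$
There are countably many such choices, so the offending $\boldsymbol\theta$ form a set of measure zero.

*Step 3: gluing.* Let $T_v$ be the set of models with $\partial\tau\cap J=\emptyset$ and $v\in L(\tau)$. By Step 2, the image $\kappa_v$ of $\mu_v$ under $\boldsymbol\theta\mapsto\tau(v,\boldsymbol\theta)$ is concentrated on $T_v$. On $T_v$ we have $P_\tau(v)>0$, and we put $\mathrm d\nu_v:=\mathrm d\kappa_v/P_\tau(v)$.

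Let $v'$ arise by inserting a letter $x$ into gap $i$ of $v$. For $\tau\in T_v$, the unique parse of $v$ (Lemma 15) places that gap in a definite block. Call the parameter of this block $\vartheta(\tau)$. No parse of $v'$ can host the new letter at a marker, since $v\notin\partial\tau$. Hence
$$P_\tau(v')=\vartheta_x(\tau)P_\tau(v),\qquad T_{v'}=\{\tau\in T_v:\vartheta_x(\tau)>0\}.$$
Uniqueness of the parse also gives $\vartheta(\tau(v,\boldsymbol\theta))=\theta^i$ almost everywhere. Inserting an ordinary letter does not alter the model, so (∗) yields $\mathrm d\kappa_{v'}=\vartheta_x\,\mathrm d\kappa_v$. Thus $\nu_{v'}$ is the restriction of $\nu_v$ to $T_{v'}$. By iteration this holds for all $v'\sqsupseteq v$.

Any two words in $L(\tau)$ are subwords of a third word in $L(\tau)$. So for $v,w\in J$, the set $T_v\cap T_w$ is the countable union of the $T_z$ with $z\sqsupseteq v$ and $z\sqsupseteq w$, and $\nu_v$ and $\nu_w$ agree on it. The $\nu_v$ are therefore restrictions of one measure $\nu$ on $\bigcup_{v\in J}T_v$. On this union $P_\tau(v)=0$ outside $T_v$, so $\int P_\tau(v)\,\mathrm d\nu=\kappa_v(T_v)=\varphi(v)$. ∎

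For the next lemma, let $\mathbb T_n$ be the free abelian group on the strictly increasing $n$-tuples of rationals, and let $d_i$ delete the $i$-th entry of a tuple. Then $d_id_j=d_{j-1}d_i$ for $i<j$. The proof adapts Moore's horn-filling argument (May, 1967, Theorem 17.1). The lemma is closely related to the injectivity of the trivial representation of the increasing monoid (Güntürkün and Snowden, 2018, Corollary 8.18).

**Lemma 16.** *One can compute $\lambda_n\in\mathbb T_n$ for $n\ge0$ such that $\lambda_0$ is the empty tuple and $d_i\lambda_n=\lambda_{n-1}$ for $1\le i\le n$.*

*Proof.* Given $\lambda_0,\dots,\lambda_n$, we construct $y_0=0,y_1,\dots,y_{n+1}$ in $\mathbb T_{n+1}$ with $d_iy_j=\lambda_n$ for $i\le j$. Then $\lambda_{n+1}:=y_{n+1}$ is as required.

Given $y_{j-1}$, let $z:=\lambda_n-d_jy_{j-1}$. For $i<j$,
$$d_iz=\lambda_{n-1}-d_{j-1}d_iy_{j-1}=\lambda_{n-1}-d_{j-1}\lambda_n=0.$$
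Choose a rational $\eta>0$ smaller than all distances between distinct rationals occurring in $z$. If $j\le n$, obtain $z'$ by inserting $t_j-\eta$ just before $t_j$ in each tuple $t$ of $z$. If $j=n+1$, append to each tuple one fixed rational larger than all those in $z$.

Then $d_jz'=z$. For $i<j$, the element $d_iz'$ arises from $d_iz$ by the same insertion at position $j-1$, so it is zero. We can take $y_j:=y_{j-1}+z'$. ∎

**Proof of Proposition 8.** For $\xi\in\mathcal X^{\mathbb Q}$ and a word $w$ of length $m$, let
$$\ell_\xi(w):=\sum_t\lambda_m(t)\,\mathbb I\{\xi_{t_1}\cdots\xi_{t_m}=w\},$$
where $\lambda_m(t)$ is the coefficient of the tuple $t$. By Lemma 16, $\ell_\xi$ respects (1), so it extends to a linear functional on $\mathcal F$.

Let $q_1<\dots<q_N$ be the rationals occurring in $\lambda_n$. Define $F=\Lambda_nf$ by
$$F(\xi_{q_1},\dots,\xi_{q_N}):=\sum_t\lambda_n(t)f(\xi_{t_1},\dots,\xi_{t_n})=\ell_\xi(p).$$
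The maps $d_i$ preserve the sum of the coefficients, so those of $\lambda_n$ sum to one. Hence $\mathrm WF=p$. This proves part 1, and also the "if" in part 2.

Conversely, suppose that $p$ vanishes on $L(\sigma)$. Take $w\in L(\sigma)\cap\mathcal X^N$ with a parse, and put $\xi_{q_j}:=w_j$. On $(q_j,q_{j+1})$, let $\xi$ be a constant letter from a block that lies weakly between the hosts of positions $j$ and $j+1$. Such a block exists because a marker hosts at most one position. On the two unbounded intervals, use letters from the first and the last block.

Every word read from $\xi$ along an increasing tuple lies in $L(\sigma)$. So $\ell_\xi$ is zero on all other words, and $F(w)=\ell_\xi(p)=0$.

For part 3, let $\pi$ be critical. Each $L_i(\pi)$ lies in the language of a null scheme, so $F$ is zero on $\partial\pi$. It is not zero on $L(\pi)$. Some word of length $N$ therefore uses all markers of $\pi$, and $\pi$ has at most $N$ markers. There are finitely many such patterns. For each of them, part 2 turns Definition 7 into a finite recursion that involves only the support of $F$. ∎

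The next two lemmas serve the two directions of Theorem 9.

**Lemma 17.** *Let $p=\sum_{w\in A}g(w)w$, where $A$ is a finite set of words and $g>0$. If $p$ vanishes on $L(\sigma)$ and $A\cap\partial\sigma=\emptyset$, then $A\cap L(\sigma)=\emptyset$.*

*Proof.* We use induction on the number of entries $c_i=\varepsilon$ in $\sigma$. If there are none, take any model $\tau$ with pattern $\sigma$. Proposition 5 gives $0=E_\tau(p)=\sum_{w\in A}g(w)P_\tau(w)$, so no $w\in A$ lies in $L(\sigma)$.

Otherwise let $c_j$ be the last empty entry, and choose $o\in S_{j-1}\cap S_j$. For $v=b_1\cdots b_s\in S_j^*$, obtain $\sigma_v$ by replacing the two entries $c_j,S_j$ by
$$b_1,\{o\},b_2,\{o\},\dots,b_s,\{o\}.$$
For $s=0$ they are simply removed. The entry $c_{j+1}$, if present, is a marker, so $\sigma_v$ is a scheme with one empty entry fewer. Moreover $L(\sigma)=\bigcup_vL(\sigma_v)$, so $p$ vanishes on every $L(\sigma_v)$.

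We show that $A\cap L(\sigma_v)=\emptyset$ by a second induction, on $s$. A word parsed in $\sigma_v$ without one of the original markers lies in $\partial\sigma$. A word parsed without $b_i$ lies in $L(\sigma_{v'})$, where $v'$ is $v$ without $b_i$, because the block preceding $b_i$ contains $o$. Neither set meets $A$. Thus $A\cap\partial\sigma_v=\emptyset$, and the first induction hypothesis applies to $\sigma_v$. ∎

**Lemma 18.** *Fix $p\in\mathcal F$, and let $Z$ be the union of the languages of its null schemes. Every scheme $\sigma$ with $\partial\sigma\subseteq Z$ is exposed, and every scheme with $L(\sigma)\subseteq Z$ is null.*

*Proof.* By Proposition 8, $p$ vanishes on $Z$. So for any given scheme the first claim implies the second. By induction on the number of markers, it suffices to show the following: if $L_i(\sigma)\subseteq Z$, then $c_i$ has a bridge for which the resulting language lies in $Z$.

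Let $U$ and $V$ be the languages of the parts of $\sigma$ before and after $c_i$. Form words $u_m\in U$ and $v_m\in V$ by writing out all markers of these parts, and writing for each block $m$ copies of a list of its letters. Every word of $U$ is a subword of $u_m$ for all large $m$, and likewise for $V$.

Fix $a\in S_{i-1}$ and $b\in S_i$, and let $k:=|\mathcal X|$. For $m\geq1$, the word $u_ma^{km}b^{km}v_m$ lies in $L_i(\sigma)$. It therefore has a parse in some null scheme $\rho$.

*Finding two blocks.* We choose a block $B$ of $\rho$ and a letter $o\in B$ such that $u_m(ao)^m$ can be parsed in the part of $\rho$ that ends with $B$.

- If a block hosts one of the letters of $a^{km}$, let $B$ be that block and $o:=a$.
- Otherwise these letters are hosted by $km$ different markers. Some letter $o$ belongs to at least $m$ of the blocks that immediately follow those markers. Let $B$ be the last of these blocks.

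Symmetrically, we choose $B'$ and $o'\in B'$ such that $(o'b)^mv_m$ can be parsed in the part of $\rho$ that starts with $B'$. The block $B$ is, or immediately follows, a host of a letter of $a^{km}$. The block $B'$ is, or immediately precedes, a host of a letter of $b^{km}$. Since no marker is used twice, $B$ does not come after $B'$.

*Connecting them.* As $\rho$ is null, we can bridge the markers between $B$ and $B'$ one after another, keeping the scheme null. In the resulting scheme, the consecutive blocks $B=B_0,\dots,B_h=B'$ overlap. Put $z_0:=o$ and $z_{h+1}:=o'$, and choose $z_j\in B_{j-1}\cap B_j$ for $1\le j\le h$. Then $z_j,z_{j+1}\in B_j$, so
$$u_m\,(az_0)^m(z_0z_1)^m\cdots(z_hz_{h+1})^m(z_{h+1}b)^m\,v_m\in Z.$$
Whenever a letter repeats in the walk $a,z_0,\dots,z_{h+1},b$, cut out the steps between its two occurrences. This replaces the displayed word by a subword. We end with distinct letters $o_0=a,\dots,o_l=b$ such that
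$$u_m\,(o_0o_1)^m\cdots(o_{l-1}o_l)^m\,v_m\in Z.$$

There are finitely many lists of distinct letters, so one list works for infinitely many $m$. Since $Z$ is closed under taking subwords, it includes $U\{o_0,o_1\}^*\cdots\{o_{l-1},o_l\}^*V$. This is the language of the corresponding bridged scheme. ∎

**Proof of Theorem 9.** For necessity, write $p=\sum_{w\in A}g(w)w$ with $g>0$. We first show that $A$ meets the language of no null scheme $\sigma$, by induction on the number of markers. Each $L_i(\sigma)$ lies in the language of a null scheme with fewer markers. So $A\cap\partial\sigma=\emptyset$, and Lemma 17 completes the step.

Now let the pattern of $\tau$ be critical. It is exposed, so $A\cap\partial\tau=\emptyset$. As $p$ does not vanish on $L(\tau)$, we have $A\cap L(\tau)\ne\emptyset$. Proposition 5 gives $E_\tau(p)>0$.

For sufficiency, let $0\preceq_{\rm cp}p$, with $p\ne0$. Take $F$ from Proposition 8 and $Z$ from Lemma 18, and let $J:=\mathcal X^*\setminus Z$. Then $J$ is upward closed and includes the non-empty support of $F$.

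Consider any $\tau$ with $\partial\tau\cap J=\emptyset\ne L(\tau)\cap J$. Its pattern is exposed by Lemma 18, and it is not null because $L(\tau)\not\subseteq Z$. It is therefore critical, and Proposition 5 gives
$$\sum_wF(w)P_\tau(w)=E_\tau(p)>0.$$
Integrating, we find that every non-zero $\varphi$ as in Proposition 6 satisfies
$$\sum_wF(w)\varphi(w)>0.\tag{3}$$

Now work in the linear space with basis $J$, without imposing any relations. Let $\mathcal K$ be the convex cone, containing zero, that is generated by the words of $J$ and the vectors $\pm(uv-\sum_xuxv)$ with $uv\in J$. If $v\in J$ and $v\sqsubseteq w$, then $v-w\in\mathcal K$, as we see by inserting one letter at a time.

By Higman's (1952) lemma, every set of words over a finite alphabet has finitely many $\sqsubseteq$-minimal elements. Let $e$ be the sum of the minimal words of $J$. Then $e\pm w\in\mathcal K$ for every $w\in J$, so $e$ is an algebraic interior point of $\mathcal K$.

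Suppose that $\sum_wF(w)w\notin\mathcal K$. By the Hahn–Banach separation theorem, there is a non-zero linear functional $\varphi$ that is non-negative on $\mathcal K$ and has $\sum_wF(w)\varphi(w)\le0$. Its restriction to $J$ is non-zero and satisfies the assumptions of Proposition 6, which contradicts (3). So $\sum_wF(w)w\in\mathcal K$. Imposing the relations (1) gives $p\in\mathcal F_+$. ∎

**Proof of Theorem 11.** Part 1 follows from Propositions 1 and 3. By Proposition 3 and Theorem 9, $\mathrm W$ maps the positive gambles onto $\{p:0\prec_{\rm cp}p\}$. Part 2 therefore follows from Proposition 1.

For part 3, suppose that $\tilde C$ is represented through $\alpha$ by a choice function $C'$ on $\mathcal V(\Sigma)$. Then $C'$ represents $C$ through $\mathrm M$, so $C$ is exchangeable. Conversely, if $C'$ represents $C$ through $\mathrm M$, then $O\mapsto\{p\in O:\alpha p\in C'(\alpha O)\}$ represents $C$ through $\mathrm W$. By uniqueness, this is $\tilde C$. The statement about coherence is Proposition 1 for $\mathrm M$, which maps the positive gambles onto $\alpha(\mathcal F_+)\setminus\{0\}$.

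If $\mathrm W(\mathrm{inv}_nf)\in\mathcal F_+$, applying $\alpha$ gives $0\preceq_B\mathrm Mf$. Conversely, let $\mathrm Mf=\mathrm Mg$ for a gamble $g\ge0$. Then $f-g\in I_{\mathcal P}$, so $\mathrm{inv}_mf=\mathrm{inv}_mg\ge0$ for large $m$. The gamble $\mathrm{inv}_mf$ is an average of gambles $(\mathrm{inv}_nf)_t$ with $t$ increasing. Hence $\mathrm W(\mathrm{inv}_nf)=\mathrm W(\mathrm{inv}_mf)\in\mathcal F_+$. Theorem 9 now gives the stated equivalence.

The same applications of Proposition 1 prove the statements for sets of desirable gambles. ∎

**Proof of Theorem 12.** Let $w:=a_1\cdots a_r$. The *weight* of a factorisation $v=u_0a_1u_1\cdots a_ru_r$ is $\prod_i\theta^i(u_i)$.

For necessity, let $D$ be coherent and spreadable, and let it realise $\tau$. Take a factorisation of $v$ with weight $\omega$, and let $t$ list the positions of its markers. Applying the definition of realisation to $\pm(\mathbb I_v-\gamma(\mathbb I_w)_t)$ gives
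$$v-\gamma w\in\tilde D\ \text{ for }\gamma<\omega,\qquad\gamma w-v\in\tilde D\ \text{ for }\gamma>\omega.$$
Since $0\notin\tilde D$, all factorisations of the same word have equal weight.

Replace $a_i$ in $w$ by $a_ixa_i$, and use either copy of $a_i$ as the marker. We get $\theta^{i-1}_{a_i}\theta^{i-1}_x=\theta^i_x\theta^i_{a_i}$ for all $x$. Summing over $x$ gives $\theta^{i-1}_{a_i}=\theta^i_{a_i}$. If this value is positive, then $\theta^{i-1}=\theta^i$.

If $D$ is exchangeable then $D\cap I_{\mathcal P}=\emptyset$, so the same argument equates the weights for words that are rearrangements of one another. Inserting $x$ just before or just after $a_i$ gives $\theta^{i-1}_x=\theta^i_x$.

For sufficiency, first delete every marker with $\theta^{i-1}=\theta^i$ and $\theta^i_{a_i}>0$, merging the adjacent parameters. A set that realises the shorter model also realises $\tau$, because the relevant expectations differ by a positive factor. So we may assume that the pattern $\pi=(S_0,a_1,\dots,a_r,S_r)$ of $\tau$ has $a_i\notin S_{i-1}\cup S_i$ for all $i$.

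For each $i$, fix a bridge that uses only letters of $S_{i-1}\cup S_i$. For $H\subseteq\{1,\dots,r\}$, let $\pi_H$ be $\pi$ with the markers in $H$ bridged in this way.

In any parse of $w$ in $\pi_H$, the letter $a_i$ is hosted strictly after $S_{i-1}$. This holds for $i=1$ because $a_1\notin S_0$. If it holds for $i$, then $a_i$ is hosted by marker $i$ or after $S_i$, since neither the bridge nor $S_i$ contains it. So $a_{i+1}$, which is not in $S_i$, is hosted after $S_i$. By symmetry, $a_i$ is hosted strictly before $S_i$. It follows that $w$ has only its obvious parse in $\pi$, and no parse in $\pi_H$ for $H\neq\emptyset$.

Let $G$ be the set of all $p$ that are linear combinations of words $v\sqsupseteq w$ and satisfy $E_\tau(p)>0$. Take $p\in G$. Then $-p$ vanishes on $L(\pi_H)$ for every $H\ne\emptyset$. By downward induction on $H$, all these schemes are null for $-p$, so $\pi$ is exposed. As $E_\tau(-p)<0$, the pattern $\pi$ is critical by Proposition 5, and $-p\notin\mathcal F_+$ by Theorem 9. Hence
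$$\tilde D:=(G+\mathcal F_+)\cup(\mathcal F_+\setminus\{0\})$$
excludes zero and is coherent.

Finally, any parse in $\pi$ of $v=u_0a_1u_1\cdots a_ru_r$ restricts to the obvious parse of $w$. So $v\notin\partial\tau$ and $E_\tau(v)=\prod_i\theta^i(u_i)$. Every gamble in the definition of realisation therefore has its image in $G$, and $\mathrm W^{-1}(\tilde D)$ realises $\tau$. ∎

**Proof of Corollary 13.** For $|\mathcal X|\le2$, use Proposition 3. Otherwise choose a letter $a_1$ and distinct $\theta^0,\theta^1$ that give it mass zero. Theorem 12 provides a coherent spreadable $D$ that is not exchangeable. The coherent choice function $C_D$ is spreadable, since $C_{\tilde D}$ represents it. It is not exchangeable, because $f\in D$ is equivalent to $0\notin C_D(\{0,f\})$, which would otherwise depend only on $\mathrm Mf$.

Now let $\mathrm Mf>0$ on $\Sigma$, and put $p:=\mathrm Wf\neq0$. Every $L(\sigma)$ includes $\{o\}^*$ for some letter $o$. If $p$ vanished on $L(\sigma)$, then $\mathrm Mf$ would be zero at the corresponding vertex of $\Sigma$. So there are no null schemes, and the critical patterns are those without markers. For these, $E_\tau(p)=(\mathrm Mf)(\theta^0)>0$. Thus $0\prec_{\rm cp}p$, and Theorem 11 and C2 give the result. ∎

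**Proof of Corollary 14.** Distinguish the finitely many possible supports of $\Lambda_nf$. Each case is described by linear equations and inequations in $f$, and determines a finite, computable list of critical patterns. For each pattern, the requirement that $E_\tau(\mathrm Wf)>0$ for all models with that pattern is a first-order formula over the ordered field of reals. By Theorem 9, so is the condition $\mathrm Wf\in\mathcal F_+$. Quantifiers in such formulas can be eliminated effectively (Tarski, 1951), which proves the first statement.

Choose $n$ such that $f_1,\dots,f_s,g\in\mathcal L(\mathcal X^n)$. The positive hull of $\mathcal F_+\setminus\{0\}$ and the $\mathrm Wf_i$ is
$$\Big\{q+\sum_i\gamma_i\mathrm Wf_i:\ q\in\mathcal F_+,\ \gamma_i\ge0,\ (q,\gamma_1,\dots,\gamma_s)\ne0\Big\}.$$
By Theorem 11, a coherent spreadable set containing the $f_i$ exists exactly when this hull excludes zero. In that case the hull represents the smallest such set.

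In testing whether the hull contains $\mathrm Wg$, we must have $q=\mathrm W(g-\sum_i\gamma_if_i)$. The test is therefore a first-order sentence over the reals with rational coefficients, and is decidable. The same applies to $g=0$. For exchangeable sets, first replace every gamble by its image under $\mathrm{inv}_n$ and use Theorem 11(3). ∎
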